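\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Aligned Latent Spaces without Spectral Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder can align meaningful directions in its latent space by stretching along the left singular vectors of the data. Jain, Radhakrishnan and Uhler proved that gradient flow produces such encoders when these singular vectors are built into the initial weights. In this work, we remove that requirement. For any prescribed stretching factors, we give explicit initializations that do not depend on the data and from which gradient flow recovers the corresponding encoder to arbitrary accuracy, on almost every dataset. Bounded initial weights suffice to stretch the top direction by any given factor. We also compute the limit of training from small random initialization, and show that with fan-in variances the leading-order mean stretch favors the top directions as soon as the hidden layer is wider than the input. The results carry over to ReLU autoencoders on symmetric datasets.
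\end{abstract}

\section{Introduction}

A latent space is \emph{aligned} when the same semantic shift, such as the effect of a drug, corresponds to nearly parallel displacements at different inputs. Over-parameterized autoencoders have been observed to produce such spaces \cite{Belyaeva}. Jain, Radhakrishnan and Uhler \cite{JRU} explained this by stretching: an encoder that amplifies the top left singular vectors of the data brings directions of interest closer together.

Their main theorem concerns a linear autoencoder $x\mapsto ABx$. Let $U$ contain the left singular vectors of full-rank data. If $A^{(0)}=U\diag(a_i)U^T$ and $B^{(0)}=U\diag(b_i)U^T$, with $a_i,b_i\ge0$ not both zero, then gradient flow converges to the encoder
\begin{equation}\label{eq:JRU}
B^{(\infty)}=U\diag(s_i)U^T,\qquad s_i^2=\psi(b_i^2-a_i^2),\qquad \psi(\delta)=\tfrac{\delta}{2}+\sqrt{1+\tfrac{\delta^2}{4}} .
\end{equation}
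Here the directions of stretching are supplied by the initialization, and training never changes them. The theorem therefore does not say whether training can \emph{find} these directions. Its authors ask which other initializations lead to alignment, and point to the default random one.

Our main finding is that gradient flow can find all of the directions and attach a prescribed stretching factor to each. We make three contributions.

\begin{enumerate}
\item We prove that every encoder \eqref{eq:JRU} is obtained, to arbitrary accuracy and up to an isometry of the latent space, from initializations that are independent of the data (Theorem \ref{thm:main}). This uses $2d$ hidden units for inputs in $\R^d$. With $d$ hidden units the same holds up to a global scale, which does not affect alignment.
\item We prove that a zero decoder and a bounded, data-independent encoder suffice to stretch the top singular vector by any given factor (Theorem \ref{thm:top}).
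\item We compute the limit of training from small initialization at any width $h\ge d$, including the leading anisotropy of the latent space (Theorem \ref{thm:small}). For Gaussian weights we obtain the law of the leading-order stretch along each singular vector (Corollary \ref{cor:gauss}).
\end{enumerate}

\section{Related Work}

Closed-form solutions for two-layer linear networks with vector outputs are known in two main settings. The first is spectral initialization, where the flow splits into scalar equations \cite{Saxe,Gidel,Tarmoun,JRU}. The second has whitened inputs and an imbalance $BB^T-A^TA$ proportional to the identity, which gives a Riccati equation \cite{Fukumizu,Tarmoun,Domine,Martin}. Whitened data have no top singular vectors, and a square autoencoder with scalar imbalance stretches all directions equally (Lemma \ref{lem:sv}). Our problem thus lies outside both settings. Recent work treats anisotropic inputs for scalar outputs \cite{Watanabe} and for tied weights \cite{Golikov}. A tied linear autoencoder that interpolates full-rank data is an isometry, so it cannot stretch.

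Linear autoencoders with a bottleneck learn the principal subspace \cite{Baldi,Bah}. The individual principal directions have been recovered by adding a regularizer \cite{Kunin,Bao} or by changing the loss or architecture \cite{Oftadeh,Schreiber}. Theorem \ref{thm:main} recovers them, in order, from the plain reconstruction loss with no bottleneck. It is also known that small initialization makes a network learn components one at a time \cite{Saxe,Gidel,Li}. Theorem \ref{thm:small} identifies the trace that this process leaves in the final latent geometry.

Our proofs borrow several ideas. Conservation of the imbalance is from \cite{Arora,Du}, and its use for exponential convergence is from \cite{Min}. The sorting dynamics in Theorem \ref{thm:main}, and their Lyapunov functions, are relatives of the Oja, Toda and Brockett flows \cite{Oja,Deift,Brockett}. The passage to ReLU networks uses the paired initialization of \cite{Balduzzi} and the known reduction to linear dynamics on symmetric data \cite{Hajjar,Zhang}.

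\section{Finding Singular Vectors through Shrinking}

We first give the intuition behind our construction. Suppose that one hidden unit has much larger encoder and decoder weights than the others. Its encoder row $b$ then approximately obeys $\dot b=-\|b\|^2\Sigma b$, where $\Sigma$ is the second-moment matrix of the data. This is a power method for $e^{-\Sigma}$, so the row turns toward the \emph{bottom} eigenvector as it shrinks. Once it has shrunk to the size of the second largest unit, that unit turns toward the next eigenvector, and so on.

The initial sizes of the units thus decide which singular vector each one receives. Their final sizes are decided by the difference between their encoder and decoder weights, which training conserves. These two quantities can be chosen separately, and neither choice requires the data.

\section{Stretching from Data-Independent Initialization}

\subsection{Preliminaries}

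Let $X\in\R^{d\times n}$ have rank $d\ge2$, and write $\Sigma=\frac1nXX^T=U\diag(\lambda_i)U^T$ with $U=[u_1,\dots,u_d]$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Matrix norms are Frobenius norms unless marked otherwise, and $\sigma_i(\cdot)$ is the $i$th largest singular value.

\begin{definition}[Autoencoding by Gradient Flow]
For $A\in\R^{d\times h}$ and $B\in\R^{h\times d}$, gradient flow on $\frac1{2n}\|X-ABX\|^2$ is the system
\begin{equation}\label{eq:flow}
\dot A=E\Sigma B^T,\qquad \dot B=A^TE\Sigma,\qquad E=I-AB .
\end{equation}
The flow \textbf{interpolates} if it converges and $A^{(\infty)}B^{(\infty)}=I$.
\end{definition}

Differentiation shows that the \emph{imbalance} $\Delta=BB^T-A^TA$ is constant along the flow. For square networks, this already gives the singular values in \eqref{eq:JRU} without any spectral assumption.

\begin{lemma}\label{lem:sv}
If $h=d$ and the flow interpolates, then $B^{(\infty)}B^{(\infty)T}=\psi(\Delta)$. The flow interpolates whenever $\Delta\succ0$.
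\end{lemma}

The short proof is in Appendix \ref{app:basic}. Alignment, however, is governed by $B^TB$. It depends on the right singular vectors of $B$, which the conservation law does not determine.

\subsection{Prescribed Stretching along All Singular Vectors}

\begin{definition}[Graded Initialization]
Fix an orthogonal matrix $O\in\R^{d\times d}$, for instance $O=I$. For $s\in(0,\infty)^d$, $\nu\ge0$ and $N>1$, let $\Theta=(\log N)\diag(1,2,\dots,d)$. The \textbf{graded initialization} $\mathcal G(s,\nu,N)$ is
\[
B^{(0)}=\begin{bmatrix}\diag(s)\cosh\Theta\\ \nu\sinh\Theta\end{bmatrix}O^T,\qquad
A^{(0)T}=\begin{bmatrix}\diag(s)\sinh\Theta\\ \nu\cosh\Theta\end{bmatrix}O^T .
\]
\end{definition}

Its imbalance is $\diag(s_1^2,\dots,s_d^2,-\nu^2,\dots,-\nu^2)$ for every $N$. When $\nu=0$, the last $d$ units stay at zero and we delete them. What remains is, up to a rotation of the latent space, a spectral initialization in the arbitrary basis $O$ instead of $U$.

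We call $(\Sigma,O)$ \emph{generic} if the $\lambda_i$ are distinct and the $d$ pivots defined in Appendix \ref{app:generic} are nonzero. We show there that for every $\Sigma$ with distinct eigenvalues, Haar-almost every $O$ is generic. Likewise, for every $O$ and $n\ge d$, Lebesgue-almost every $X$ is generic.

\begin{theorem}\label{thm:main}
Let $(\Sigma,O)$ be generic and let $s\in(0,\infty)^d$ be arbitrary. There are constants $C,c>0$ and a choice of signs in $B_s=\diag(\pm s_i)U^T$ such that the following hold for all $N,\kappa\ge C$.
\begin{enumerate}
\item[(a)] \textup{(Width $2d$.)} Gradient flow from $\mathcal G(s,\kappa,N)$ interpolates, and
\[
\Big\|B^{(\infty)}-\begin{bmatrix}B_s\\0\end{bmatrix}\Big\|\le C\Big(\frac{\kappa}{N^{c}}+\frac{\log\kappa}{\kappa}\Big).
\]
\item[(b)] \textup{(Width $d$.)} Gradient flow from $\mathcal G(\kappa s,0,N)$ interpolates, and
\[
\big\|\kappa^{-1}B^{(\infty)}-B_s\big\|\le C\Big(\frac1{N^{c}}+\frac{\log\kappa}{\kappa^2}\Big).
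\]
\end{enumerate}
In particular, along the single family $\mathcal G(s,\log N,N)$ with $O=I$ and $N\to\infty$,
\[
B^{(\infty)T}B^{(\infty)}\longrightarrow U\diag(s_i^2)U^T\qquad\text{for almost every dataset }X .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Since cosine similarity is continuous and scale invariant, we obtain the following.

\begin{corollary}\label{cor:align}
In either case of Theorem \ref{thm:main}, take $\kappa=\log N$ and let $N\to\infty$. For all nonzero $q,q'\in\R^d$,
\[
\cos(B^{(\infty)}q,B^{(\infty)}q')\longrightarrow
\frac{\sum_is_i^2\ip{q}{u_i}\ip{q'}{u_i}}{\sqrt{\sum_is_i^2\ip{q}{u_i}^2}\sqrt{\sum_is_i^2\ip{q'}{u_i}^2}} .
\]
If $\ip q{u_1}\ip{q'}{u_1}>0$, this limit tends to $1$ as $s_1\to\infty$ with the other factors fixed.
\end{corollary}

\textbf{Remarks.} The limit is exactly the cosine similarity under \eqref{eq:JRU}. Any alignment achieved by spectral initialization, including that of the Gaussian mixtures in \cite{JRU}, can therefore be approached without knowing $U$. Moreover, the $i$th hidden unit computes the $i$th principal component. The price is that the initial weights have size $\kappa N^d$, and that $C$ and $c$ depend on $(\Sigma,O,s)$.

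\subsection{Stretching the Top Singular Vector with Bounded Weights}

The last statement of Corollary \ref{cor:align} needs only the top direction to be stretched. For this purpose large weights are unnecessary, and the decoder can start at zero, as in \cite{JRU} (proof in Appendix \ref{app:top}).

\begin{theorem}\label{thm:top}
Suppose $\lambda_1>\lambda_2$, and let $O$ be an orthogonal matrix whose first column is not orthogonal to $u_1$. For $\beta,\eps>0$, let $A^{(0)}=0$ and $B^{(0)}=\diag(\beta,\eps,\dots,\eps)O^T$. Then the flow interpolates, and
\[
\lim_{\eps\to0}B^{(\infty)T}B^{(\infty)}=I+\big(\psi(\beta^2)-1\big)u_1u_1^T .
\]
\end{theorem}

As $\beta$ varies, the stretching factor $\sqrt{\psi(\beta^2)}$ takes every value in $(1,\infty)$.

\subsection{Stretching from Small Random Initialization}

We next consider initial weights with no designed structure (proofs in Appendix \ref{app:small}).

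\begin{theorem}\label{thm:small}
Let $h\ge d$ and let the $\lambda_i$ be distinct. Fix $\tilde A,\tilde B$ such that $\tilde B+\tilde A^T$ has rank $d$. Write $(\tilde B+\tilde A^T)U=QR$, where $Q\in\R^{h\times d}$ has orthonormal columns and $R$ is upper triangular with positive diagonal. There is $c>0$ such that, for small $\eps>0$, the flow from $(\eps\tilde A,\eps\tilde B)$ interpolates, $B^{(\infty)}=QU^T+O(\eps^c)$, and
\[
U^TB^{(\infty)T}B^{(\infty)}U=I+\tfrac{\eps^2}{2}\,\Gamma+O(\eps^{2+c}),\qquad \Gamma=Q^T(\tilde B\tilde B^T-\tilde A^T\tilde A)Q .
\]
\end{theorem}

\begin{corollary}\label{cor:gauss}
Let the entries of $\tilde B$ and $\tilde A$ be independent centered Gaussians with variances $\beta>0$ and $\alpha\ge0$, respectively. Almost surely, $\|B^{(\infty)}u_i\|^2=1+\frac{\eps^2}2\Gamma_{ii}+o(\eps^2)$. The $\Gamma_{ii}$ are independent, and $\Gamma_{ii}$ has the law of $\beta Z-\alpha Z'$, where $Z,Z'$ are independent $\chi^2$ variables with $h+d+1-2i$ degrees of freedom. In particular,
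\[
\mathbb E\,\Gamma_{ii}=(\beta-\alpha)(h+d+1-2i).
\]
\end{corollary}

\textbf{Remarks.} When $\tilde A=0$, the initial Gram matrix in the basis $U$ is $\eps^2R^TR$, while $\Gamma=RR^T$. Training thus performs one step of the Cholesky iteration. For variances inversely proportional to fan-in we have $\beta/\alpha=h/d$. Then $\mathbb E\,\Gamma_{ii}$ is strictly decreasing in $i$ when $h>d$, and vanishes when $h=d$. This agrees qualitatively with the role of over-parameterization in \cite{Belyaeva}, although the effect proved here is only of order $\eps^2$.

\subsection{Stretching in ReLU Autoencoders}

The nonlinear result of \cite{JRU} treats two points $\{x,-x\}$ and an initialization built from $x$. A known symmetry argument transfers our theorems to symmetric datasets of any size. Let $\phi$ be the ReLU with $\phi'(0)=\frac12$, and interpret gradient flow as the small-step limit of gradient descent (proof in Appendix \ref{app:basic}).

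\begin{corollary}\label{cor:relu}
Train $x\mapsto\mathbf A\phi(\mathbf Bx)$ on $[X,-X]$, starting from weights of the form $\mathbf A=[A,-A]$ and $\mathbf B=[B^T,-B^T]^T$. This form is preserved, and $(A,B)$ follows \eqref{eq:flow} at half speed. Hence Theorems \ref{thm:main}--\ref{thm:small} describe the trained network, with $\mathbf B^T\mathbf B=2B^TB$ and $\|\phi(\mathbf Bx)\|=\|Bx\|$.
\end{corollary}

\section{Conclusion}

We showed that the stretching mechanism of \cite{JRU} does not require the initialization to contain information about the data. Graded weights reproduce every spectral solution, bounded weights stretch the top direction by any factor, and small random weights produce a weak stretch ordered by the spectrum.

Our results are asymptotic, assume full-rank data, and have not been tested experimentally. Independent random weights at order-one scale, and ReLU networks on data without symmetry, remain open.

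\begin{thebibliography}{99}\small
\bibitem{Arora} S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
\bibitem{Bah} B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.
\bibitem{Baldi} P. Baldi, K. Hornik. Neural networks and principal component analysis. \emph{Neural Networks} 2, 1989.
\bibitem{Balduzzi} D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
\bibitem{Bao} X. Bao, J. Lucas, S. Sachdeva, R. Grosse. Regularized linear autoencoders recover the principal components, eventually. arXiv:2007.06731.
\bibitem{Belyaeva} A. Belyaeva et al. Causal network models of SARS-CoV-2 expression and aging to identify candidates for drug repurposing. \emph{Nature Communications} 12, 2021.
\bibitem{Brockett} R. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 1991.
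\bibitem{Deift} P. Deift, T. Nanda, C. Tomei. Ordinary differential equations and the symmetric eigenvalue problem. \emph{SIAM J. Numer. Anal.} 20, 1983.
\bibitem{Domine} C. Domin\'e et al. From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623.
\bibitem{Du} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
\bibitem{Fukumizu} K. Fukumizu. Effect of batch learning in multilayer neural networks. ICONIP, 1998.
\bibitem{Gidel} G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. arXiv:1904.13262.
\bibitem{Golikov} E. Golikov, Y. Gusev, D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335.
\bibitem{Hajjar} K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.
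\bibitem{JRU} S. Jain, A. Radhakrishnan, C. Uhler. A mechanism for producing aligned latent spaces with autoencoders. arXiv:2106.15456.
\bibitem{Kunin} D. Kunin, J. Bloom, A. Goeva, C. Seed. Loss landscapes of regularized linear autoencoders. arXiv:1901.08168.
\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48:769--783, 1998.
\bibitem{Li} Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. arXiv:2012.09839.
\bibitem{Martin} S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.
\bibitem{Min} H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
\bibitem{Muirhead} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
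\bibitem{Oftadeh} R. Oftadeh, J. Shen, Z. Wang, D. Shell. Eliminating the invariance on the loss landscape of linear autoencoders. ICML, 2020.
\bibitem{Oja} E. Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.
\bibitem{Saxe} A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
\bibitem{Schreiber} J. Schreiber, T. Berry, Z. Ahmed. Orthogonal dendritic intrinsic networks. arXiv:2607.05653.
\bibitem{Tarmoun} S. Tarmoun, G. Fran\c{c}a, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.
\bibitem{Watanabe} T. Watanabe, R. Karakida, J. Teramae. The impact of anisotropic covariance structure on the training dynamics and generalization error of linear networks. arXiv:2601.06961.
\bibitem{Zhang} Y. Zhang, A. Saxe, P. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.
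\end{thebibliography}

\appendix

\section{Proofs of Lemma \ref{lem:sv} and Corollary \ref{cor:relu}: Basic Properties}\label{app:basic}

Throughout the appendices, $C,c>0$ may change from line to line. They do not depend on time, $N$, $\kappa$ or $\eps$. We begin with a standard estimate.

\begin{lemma}\label{lem:PL}
Consider \eqref{eq:flow} with $E=\tau I-AB$ for some $\tau>0$. On any time interval where $\max(\sigma_d(A),\sigma_d(B))\ge c_0>0$, the residual decays exponentially, and the length of the trajectory after time $t$ is at most $C\|E(t)\|$. The constants depend only on $c_0$ and $\Sigma$.
\end{lemma}

\begin{proof}
The system is gradient flow for $\ell=\frac12\|E\Sigma^{1/2}\|^2$, and $\|\nabla\ell\|^2\ge c_0^2\|E\Sigma\|^2\ge c\ell$. Hence $\dot\ell\le-c\ell$ and $-\frac{d}{dt}\sqrt\ell\ge c\|\nabla\ell\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sv}]
At the limit $A=B^{-1}$, so $P=BB^T\succ0$ satisfies $P-P^{-1}=\Delta$. The inverse of $p\mapsto p-1/p$ on $(0,\infty)$ is $\psi$. If $\Delta\succ0$, then $BB^T\succeq\Delta$ at all times and Lemma \ref{lem:PL} applies.
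\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
Since $\phi(z)-\phi(-z)=z$, the network computes $ABx$, and the residual $Ex$ is odd in $x$. Pair each $x$ with $-x$ and use also $\phi'(z)+\phi'(-z)=1$. The negative gradients for the two blocks of $\mathbf A$ are then $\pm\frac12E\Sigma B^T$, and those for $\mathbf B$ are $\pm\frac12A^TE\Sigma$. Gradient descent therefore preserves the form, and is Euler's method for \eqref{eq:flow} with half the step size.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: Graded Initialization}\label{app:main}

\subsection{Rescaling}

Divide $A$ and $B$ by $\kappa$ and multiply time by $\kappa^2$. This gives \eqref{eq:flow} with $E=\tau I-AB$ and $\tau=\kappa^{-2}$, started from $\mathcal G(\alpha,\nu,N)$. Here $(\alpha,\nu)=(s/\kappa,1)$ in case (a) and $(\alpha,\nu)=(s,0)$ in case (b), where we keep the zero units. In both cases $\rho_i=(\alpha_i^2+\nu^2)^{1/2}\in[c,C]$.

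We work in the eigenbasis of $\Sigma$, and reverse the order of the eigenvectors, of the columns $o_i$ of $O$, and of the units in each block. Then $\Sigma=\diag(\mu_i)$ with $\mu_1<\dots<\mu_d$, and
\[
B(0)=\sum_ig_i\big((d+1-i)\log N\big)\,o_i^T,\qquad g_i(\theta)=\alpha_i\cosh\theta\,e_i+\nu\sinh\theta\,e_{d+i}.
\]
Since $A^TA=BB^T-\Delta$ and $\|\Delta\|\le C$,
\begin{equation}\label{eq:B}
\dot B=-(BB^T-\Delta)B\Sigma+\tau A^T\Sigma,\qquad \|A\|\le\|B\|+C .
\end{equation}
Both parts of the theorem follow once we show that $E\to0$, that the flow converges, and that
\begin{equation}\label{eq:goal}
B(\infty)e_i=\pm\alpha_ie_i+O(N^{-c}+\tau\log\kappa).
\end{equation}

\subsection{Genericity}\label{app:generic}

For an orthogonal matrix $V=[v_1,\dots,v_d]$, put $S=V^T\Sigma V$. For each $k$, let $V'=F_k(V)$ denote the following system in a time variable $r$:
\begin{equation}\label{eq:Fk}
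v_j'=0\quad(j<k),\qquad v_k'=-\sum_{j>k}S_{jk}v_j,\qquad v_j'=S_{jk}v_k\quad(j>k).
\end{equation}
It preserves orthogonality. Set $V^0=[o_1,\dots,o_d]$, and suppose that $V^{k-1}$ has been defined with first $k-1$ columns $\pm e_1,\dots,\pm e_{k-1}$. The $k$th \emph{pivot} is its $(k,k)$ entry.

Run \eqref{eq:Fk} from $V^{k-1}$. Then $S_{jk}=0$ for $j<k$, so $v_k'=-(\Sigma-S_{kk}I)v_k$ and $v_k(r)$ is the normalization of $e^{-r\Sigma}v_k(0)$. If the pivot is nonzero, then $v_k\to\pm e_k$ and $S_{jk}\to0$ for $j>k$, both exponentially. So $V(r)$ converges, and we call its limit $V^k$. For a generic pair this recursion ends in a diagonal sign matrix $V^d$, which supplies the signs in the theorem.

Suppose that the law of $V^{k-1}$ is invariant under orthogonal transformations of its last $d-k+1$ columns, as it is for $k=1$ and Haar-distributed $O$. Its $k$th column is then uniform on the unit sphere of $\mathrm{span}(e_k,\dots,e_d)$, so the pivot is almost surely nonzero. System \eqref{eq:Fk} commutes with orthogonal transformations of the last $d-k$ columns, so the law of $V^k$ is invariant under these. By induction, almost every $O$ is generic.

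Genericity depends only on the eigenvalues and on $U^TO$. Lebesgue measure on $X$ is invariant under left orthogonal multiplication, and the eigenvalues are distinct almost everywhere. Fubini's theorem now gives the claim for fixed $O$ and almost every $X$.

\subsection{The sorting phase}

Let $\bar p_i=(\alpha_ie_i+\nu e_{d+i})/\rho_i$, and let $D$ have columns $\pm(2\mu_i)^{-1/2}\bar p_i$ with the signs of $V^d$. Note that $D^TD=\frac12\Sigma^{-1}$.

\begin{lemma}\label{lem:sort}
For large $N$, at time $t=1/N$ we have $\|\sqrt t\,B(t)-D\|\le CN^{-c}$, uniformly in $\kappa\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the singular value decomposition.} Write $B=\sum_i\sigma_ip_iv_i^T$ and $z_i=\sigma_i^{-2}$, and put $T_i=N^{-2(d+1-i)}$. Initially $z_i\asymp T_i$, $V=V^0$ and $p_i=\bar p_i+O(N^{-2})$. Fix $\gamma$ with $1<\gamma<\min_i\mu_{i+1}/\mu_i$. Let $\bar t\le1/N$ be the largest time such that, on $[0,\bar t]$ and for all $i$,
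\begin{equation}\label{eq:boot}
z_{i+1}\ge\gamma z_i,\qquad \tfrac12\big(z_i(0)+2\mu_1t\big)\le z_i\le2\big(z_i(0)+2\mu_dt\big).
\end{equation}
On this interval the decomposition is smooth and $\sigma_i^2\asymp(T_i+t)^{-1}$. The condition number $f=\sigma_1/\sigma_d$ is at most $C(1+\sqrt{T_d/t})$, so $\int_0^{\bar t}f\le C/N$.

By \eqref{eq:B}, $m_{ij}:=p_i^T\dot Bv_j=-\sigma_i^3S_{ij}+O(\sigma_1)$. Differentiating the decomposition gives
\[
\dot\sigma_i=m_{ii},\qquad v_j^T\dot v_i=\frac{\sigma_im_{ij}+\sigma_jm_{ji}}{\sigma_i^2-\sigma_j^2},\qquad p_j^T\dot p_i=\frac{\sigma_im_{ji}+\sigma_jm_{ij}}{\sigma_i^2-\sigma_j^2}.
\]
Using the gaps in \eqref{eq:boot}, we obtain $\dot z_i=2S_{ii}+O(fz_i)$ and, for $i<j$,
\begin{align}
v_j^T\dot v_i&=-\omega_{ij}S_{ij}+O(f),\qquad \omega_{ij}=\frac{\sigma_i^4+\sigma_j^4}{\sigma_i^2-\sigma_j^2}\in[\sigma_i^2,\ \sigma_i^2+C\sigma_j^2],\label{eq:v}\\
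|p_j^T\dot p_i|&\le C\sigma_i\sigma_j|S_{ij}|+Cf.\label{eq:p}
\end{align}
The component of $\dot p_i$ orthogonal to the range of $B$ is also $O(f)$, because the cubic term in \eqref{eq:B} lies in that range. Variation of constants yields
\begin{equation}\label{eq:z}
z_i(t)=\big(1+O(1/N)\big)\Big(z_i(0)+2\int_0^tS_{ii}\Big).
\end{equation}
Thus the two-sided bounds in \eqref{eq:boot} are strict on $[0,\bar t]$ for large $N$.

\emph{Step 2: Lyapunov functions.} Define
\[
\varphi_k=\sum_{i\le k}(S_{ii}-\mu_i),\qquad \zeta_k^2=\sum_{i\le k<j}S_{ij}^2 .
\]
Let $\Pi$ and $\Pi_0$ project onto the spans of $v_1,\dots,v_k$ and of $e_1,\dots,e_k$, and let $\theta_l$ be the principal angles between these spans. The gap $\mu_{k+1}>\mu_k$ gives $\varphi_k\asymp\tr((I-\Pi_0)\Pi)=\sum_l\sin^2\theta_l$. Since $2\zeta_k^2=\|\Sigma\Pi-\Pi\Sigma\|^2$ and $\Pi_0$ commutes with $\Sigma$,
\[
c\sum_l\sin^2\theta_l\cos^2\theta_l=c\|\Pi_0\Pi(I-\Pi_0)\|^2\le\zeta_k^2\le C\|\Pi-\Pi_0\|^2\le C\varphi_k .
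\]
So $\zeta_k^2\asymp\varphi_k$ whenever $\varphi_k\le c_1$, for a suitable constant $c_1>0$. In $\dot\varphi_k=2\sum_{i\le k}\sum_jS_{ij}v_j^T\dot v_i$, the terms with $j\le k$ cancel by antisymmetry. By \eqref{eq:v}, $\dot\varphi_k\le-2\sigma_k^2\zeta_k^2+Cf\zeta_k$. In the sense of upper derivatives,
\begin{equation}\label{eq:lyap}
\tfrac d{dt}\sqrt{\varphi_k}\le-c\,\sigma_k^2\sqrt{\varphi_k}+Cf\qquad\text{while }\varphi_k\le c_1 .
\end{equation}

\emph{Step 3: induction over the units.} Put $t_0=0$ and $t_k=NT_k$, so that $t_d=1/N$. We claim, for $k=1,\dots,d$, that $\bar t\ge t_k$ for large $N$, that $V(t_k)\to V^k$ as $N\to\infty$, and that
\begin{equation}\label{eq:decay}
\sqrt{\varphi_k(t)}\le C\big((T_k/t)^c+1/N\big)\qquad(0<t\le\bar t).
\end{equation}
Assume the claim for all smaller indices.

We first check that the gaps in \eqref{eq:boot} are strict for $t\le\min(\bar t,t_k)$, which forces $\bar t\ge t_k$. For $i\ge k$ we have $z_{i+1}/z_i\ge cT_{i+1}/(T_i+t_k)\ge cN$. For $i<k$ we have $S_{ii}\le\mu_i+\varphi_i$ and $S_{i+1,i+1}\ge\mu_{i+1}-\varphi_i$. For any $\eta>0$ and large $N$, \eqref{eq:decay} gives $\int_0^t\varphi_i\le\eta t+C_\eta T_i$. By \eqref{eq:z},
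\[
\frac{z_{i+1}}{z_i}\ge(1-C/N)\,\frac{(cN^2-C_\eta)T_i+2(\mu_{i+1}-\eta)t}{C_\eta T_i+2(\mu_i+\eta)t}>\gamma
\]
when $\eta$ is small and $N$ is large.

Next consider \eqref{eq:v} on $[t_{k-1},t_k]$. For $i<k$ we have $\omega_{ij}|S_{ij}|\le C\sqrt{\varphi_i}/t$. Its integral is $O(N^{-c})$ by \eqref{eq:decay}, since $t_{k-1}\ge NT_i$. For $j>k$ we have $\int_0^{t_k}\sigma_j^2\le C/N$. This controls the terms with $i>k$ and allows us to replace $\omega_{kj}$ by $\sigma_k^2$. Therefore
\begin{equation}\label{eq:stage}
\int_{t_{k-1}}^{t_k}\big\|\dot V-\sigma_k^2F_k(V)\big\|\,dt=O(N^{-c}).
\end{equation}
Introduce the clock $r(t)=\int_{t_{k-1}}^t\sigma_k^2\ge c\log(t/T_k)-C$, and note that $r(t_k)\to\infty$.

Given a small $\eta>0$, choose $r_0$ such that the solution of \eqref{eq:Fk} from $V^{k-1}$ is within $\eta$ of $V^k$ at time $r_0$. Define $t'<t_k$ by $r(t')=r_0$. By \eqref{eq:stage} and Gronwall's inequality on the fixed clock interval $[0,r_0]$, we have $\|V(t')-V^k\|\le2\eta$ for large $N$. Hence $\sqrt{\varphi_k(t')}\le C\eta$. By \eqref{eq:lyap}, $\varphi_k$ stays below $c_1$ on $[t',\bar t]$, and there
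\[
\sqrt{\varphi_k(t)}\le C\eta\,e^{-c(r(t)-r_0)}+C/N,\qquad \int_{t'}^{\bar t}\sigma_k^2\sqrt{\varphi_k}\le C(\eta+1/N).
\]
For one fixed $\eta$, the first bound proves \eqref{eq:decay}; the range $t\le t'\le CT_k$ is trivial because $\varphi_k$ is bounded. Since $\|F_k(V)\|\le C\sqrt{\varphi_k}$, the second bound and \eqref{eq:stage} give $\|V(t_k)-V^k\|\le C\eta+o(1)$. As $\eta$ is arbitrary, the induction is complete. All these estimates are uniform in $\kappa$.

\emph{Step 4: the state at time $1/N$.} By \eqref{eq:decay} and \eqref{eq:z}, at $t=1/N$ we have $V=V^d+O(N^{-c})$ and $z_i=2\mu_it(1+O(N^{-c}))$. For the left singular vectors, take $c<\frac12$ in \eqref{eq:decay}. For $i<j$,
\[
\int_0^{1/N}\sigma_i\sigma_j|S_{ij}|\le C\int_0^{1/N}\frac{(T_i/t)^c+1/N}{\sqrt{t(T_j+t)}}\,dt\le C\Big(\frac{T_i}{T_j}\Big)^c+\frac{C\log N}N .
\]
So \eqref{eq:p} gives $p_i=\bar p_i+O(N^{-c})$, and the lemma follows.
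\end{proof}

\subsection{The settling phase}

It remains to show that the sorted structure survives while the weights shrink to their final size. Define $\vartheta_i(t)$ by $\tanh\vartheta_i=e^{-\mu_i\rho_i^2t}$, and let $B_*(t)$ have columns $\pm g_i(\vartheta_i(t))$ with the signs of $V^d$. We have
\[
H_*:=B_*B_*^T-\Delta=\sum_ig_i'(\vartheta_i)g_i'(\vartheta_i)^T\succeq0,\qquad \dot\vartheta_i=-\mu_i\ip{g_i(\vartheta_i)}{g_i'(\vartheta_i)} .
\]
Hence $\dot B_*=-H_*B_*\Sigma$. Also $\sqrt t\,B_*=D+O(t)$ for $t\le1$, and $B_*e_i\to\pm\alpha_ie_i$ exponentially.

Let $Z=B-B_*$, $H=BB^T-\Delta=A^TA\succeq0$, and $\|Z\|_*^2=\tr(Z\Sigma^{-1}Z^T)$. The identities
\[
H-H_*=BZ^T+ZB^T-ZZ^T=B_*Z^T+ZB_*^T+ZZ^T
\]
and \eqref{eq:B} give
\begin{equation}\label{eq:energy}
\tfrac d{dt}\|Z\|_*^2=-\|H-H_*\|^2-\ip{H+H_*}{ZZ^T}+2\tau\ip{A^T}{Z}.
\end{equation}

On $[1/N,1]$ put $Y=\sqrt t\,Z$ and $y=\|Y\|_*$. While $y\le1$, we have $\|A\|\le C/\sqrt t$ and
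\[
t(H-H_*)=DY^T+YD^T+O(ty+y^2),\qquad t(H+H_*)=2DD^T+O(t+y).
\]
Substituting into \eqref{eq:energy},
\[
t\,\tfrac d{dt}y^2=y^2-\|DY^T+YD^T\|^2-2\|D^TY\|^2+O\big((t+y)y^2+\tau ty\big).
\]
Because $D^TD=\frac12\Sigma^{-1}$, we have $\|DY^T+YD^T\|^2=y^2+2\tr((D^TY)^2)$. The first three terms therefore sum to $-\|D^TY+Y^TD\|^2\le0$, and
\[
\dot y\le C(1+y/t)\,y+C\tau .
\]
Lemma \ref{lem:sort} gives $y(1/N)\le CN^{-c}$. As long as $y\le1$ and $\int_{1/N}^ty(u)\,du/u\le1$, Gronwall's inequality gives $y(t)\le C(N^{-c}+\tau t)$. The integral is then at most $C(N^{-c}\log N+\tau)$. For large $N$ and $\kappa$ both conditions therefore persist up to $t=1$, and $\|Z(1)\|\le C(N^{-c}+\tau)$.

Finally, let $t\ge1$. In case (a), $A^TA\succeq-\Delta$ gives $\sigma_d(A)\ge1$. In case (b), $BB^T\succeq\Delta$ gives $\sigma_d(B)\ge\min_is_i$. Since $A(1)$ and $B(1)$ are bounded, Lemma \ref{lem:PL} shows that $E\to0$, $\|A(t)\|\le C$, and $\|B(t)-B(\infty)\|\le Ce^{-ct}$. The first two terms of \eqref{eq:energy} are nonpositive, so $\|Z(t)\|\le C(N^{-c}+\tau t)$. Thus
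\[
\|B(\infty)-B_*(\infty)\|\le C(N^{-c}+\tau t+e^{-ct})\qquad\text{for all }t\ge1 .
\]
Taking $t$ to be a large multiple of $\log\kappa$ proves \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:top}: Stretching the Top Direction}\label{app:top}

We use a theorem of Kurdyka \cite[Theorem 2]{Kurdyka} in the following form: for a polynomial and a ball, the gradient trajectories contained in the ball have uniformly bounded length.

Work in the eigenbasis of $\Sigma$, take $0\le\eps\le1$, and put $M=AB$ and $G=B^TB$. The loss decreases, so $M$ is bounded. The identity $G^2=M^TM+B^T\Delta B$ then bounds $B$, and $A^TA\preceq BB^T$ bounds $A$. Hence the speed $g=\|(\dot A,\dot B)\|$ satisfies $\int_0^\infty g\le C$.

\emph{Step 1: the flow at $\eps=0$.} Only the first unit is active. Its weight vectors satisfy
\[
\dot{\mathbf b}=\Sigma(\mathbf a-\|\mathbf a\|^2\mathbf b),\qquad \dot{\mathbf a}=\Sigma\mathbf b-(\mathbf b^T\Sigma\mathbf b)\mathbf a,
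\]
and converge to a critical point with $\|\mathbf b\|\ge\beta$. There $\mathbf a=\alpha\mathbf b$ with $\alpha=\|\mathbf a\|^2>0$, $\ip{\mathbf a}{\mathbf b}=1$, and $\mathbf b$ is an eigenvector with eigenvalue $\lambda=\alpha\,\mathbf b^T\Sigma\mathbf b$.

Let $a,b$ be the first coordinates of $\mathbf a,\mathbf b$. We may assume $b(0)>0$, and then the equations keep $b>0$ and $a\ge0$. If $\lambda<\lambda_1$, then $a,b\to0$. But for $\alpha<\theta<\alpha\lambda_1/\lambda$,
\[
\tfrac d{dt}(b+\theta a)=\lambda_1\big(\theta-\alpha+o(1)\big)b+\big(\lambda_1-\theta\lambda/\alpha+o(1)\big)a
\]
is eventually positive, a contradiction. So the limiting vectors are parallel to $u_1$.

\emph{Step 2: estimates in terms of the speed.} For $\eps>0$, separate the first unit and the first coordinate:
\[
B=\begin{bmatrix}b&p^T\\q&B'\end{bmatrix},\qquad A^T=\begin{bmatrix}a&\tilde p^T\\ \tilde q&A'\end{bmatrix},\qquad \delta^2=\|p\|^2+\|q\|^2+\|\tilde p\|^2+\|\tilde q\|^2 .
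\]
By Step 1 and continuous dependence, for any $\eta>0$ and all small $\eps$ there is a time $T$ at which $\delta\le\eta$ and $|ab-1|\le\eta$. We follow the flow from $T$ for as long as $ab\ge\sqrt{\lambda_2/\lambda_1}$ and $M_{11}\ge\frac12$.

Let $W=E\Sigma$, and let $W',E',\Sigma'$ denote lower right blocks. The off-diagonal blocks of $M$ are $x^T$ and $y$, where
\[
x=ap+B'^T\tilde q,\qquad y=b\tilde p+A'^Tq .
\]
Both are $O(\delta)$. Since $WB^T$ and $A^TW$ are $O(g)$, so are $\Sigma M^T-M\Sigma M^T$ and $M^T-M^TM$. Comparing with transposes shows that $M-M^T$, $M-M^2$ and $M\Sigma-\Sigma M$ are $O(g)$. The gap $\lambda_1>\lambda_2$ then gives $x,y=O(g)$. The $(1,1)$ entry of $M-M^2$ gives $E_{11}=O(g)$. The lower right blocks of $WB^T$ and $A^TW$ give $W'B'^T=O(g)$ and $A'W'=O(g)$. Lastly, $E\Sigma E^T=\Sigma-M\Sigma M^T+O(g)$ implies $\|E'\Sigma'^{1/2}\|_{\rm op}\le\sqrt{\lambda_2}+Cg$.

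\emph{Step 3: stability.} By \eqref{eq:flow},
\[
\tfrac12\tfrac d{dt}\delta^2=-x^T\Sigma'x-\lambda_1\|y\|^2+2\lambda_1E_{11}\tilde q^Tq+2\tilde p^TW'p .
\]
By Step 2,
\[
ab\,\tilde p^TW'p=(y-A'^Tq)^TW'(x-B'^T\tilde q)=y^TW'x+O(g\delta^2)\le\sqrt{\lambda_2}\,\|y\|\,\|\Sigma'^{1/2}x\|+Cg\delta^2 .
\]
Since $ab\ge\sqrt{\lambda_2/\lambda_1}$, we get $2\tilde p^TW'p\le\lambda_1\|y\|^2+x^T\Sigma'x+Cg\delta^2$. Hence $\frac d{dt}\delta^2\le Cg\delta^2$, and the length bound gives $\delta\le C\eta$.

Next, $\dot M=WG+AA^TW$ yields
\[
\dot E_{11}=-\lambda_1(G+AA^T)_{11}E_{11}+O(g\delta),\qquad (G+AA^T)_{11}\ge2M_{11}\ge1 .
\]
So the integral of $|E_{11}|$ from time $T$ on is at most $C\eta$. As $\dot a,\dot b=O(|E_{11}|+g\delta)$, both $a$ and $b$ move by at most $C\eta$. For small $\eta$ the two conditions in Step 2 therefore hold forever. At the limit $\|p\|\le C\eta$ and $|b|\ge c$, so the normalized first row $v$ of $B^{(\infty)}$ satisfies $vv^T\to u_1u_1^T$ as $\eps\to0$.

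By Lemma \ref{lem:sv}, the flow interpolates and $B^{(\infty)}$ has orthogonal rows with squared norms $\psi(\beta^2),\psi(\eps^2),\dots,\psi(\eps^2)$. Thus $G^{(\infty)}=\psi(\eps^2)I+(\psi(\beta^2)-\psi(\eps^2))vv^T$, and $\psi(0)=1$ finishes the proof. \qed

\section{Proofs of Theorem \ref{thm:small} and Corollary \ref{cor:gauss}: Small Initialization}\label{app:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
\emph{Step 1: normalized variables.} The vectors $b_j=Bu_j$ and $a_j=A^Tu_j$ satisfy
\[
\dot b_j=\lambda_ja_j-\lambda_j\sum_i\ip{a_i}{b_j}a_i,\qquad \dot a_j=\lambda_jb_j-\sum_i\lambda_i\ip{b_i}{a_j}b_i .
\]
Let $L=\log(1/\eps)$ and $w_j(t)=(1+e^{-2\lambda_j(t-T_j)})^{-1}$, where $T_j=L/\lambda_j+O(1)$ is chosen so that $\sqrt{w_j(0)}=\eps R_{jj}/2$. With $q_j$ the columns of $Q$, write
\[
b_j=\sqrt{w_j}\,(q_j+x_j),\qquad a_j=\sqrt{w_j}\,(q_j+y_j),\qquad \xi_j=(x_j,y_j).
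\]
Let $\pi_j$ be the component of $x_j+y_j$ orthogonal to $q_1,\dots,q_{j-1}$. Then $\xi(0)$ does not depend on $\eps$, and $\pi_j(0)=0$ by the QR decomposition. Put $m_{ij}=\ip{q_i}{x_j}+\ip{y_i}{q_j}$. Using $\dot w_j=2\lambda_jw_j(1-w_j)$, we find
\begin{equation}\label{eq:xi}
\begin{aligned}
\dot x_j&=\lambda_j(1-w_j)(y_j-x_j)-\textstyle\sum_i\lambda_jw_im_{ij}q_i+O(n_j),\\
\dot y_j&=\lambda_j(1-w_j)(x_j-y_j)-\textstyle\sum_i\lambda_iw_im_{ji}q_i+O(n_j)
\end{aligned}
\end{equation}
for bounded $\xi$, where $n_j=\sum_iw_i\|\xi_i\|(\|\xi_i\|+\|\xi_j\|)$.

For $j>k$, let $K_{j,k}$ be the operator on pairs $(x,y)$ that acts by
\[
\begin{bmatrix}-\lambda_j(1+w_i)&\lambda_j\\ \lambda_j&-\lambda_j-\lambda_iw_i\end{bmatrix}\ \text{along each }q_i,\ i\le k,\qquad
\lambda_j\begin{bmatrix}-1&1\\1&-1\end{bmatrix}\ \text{orthogonally to these.}
\]
It is symmetric and negative semidefinite. Its $q_i$ block is uniformly negative definite when $w_i\ge\frac12$.

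\emph{Step 2: induction over the components.} Set $T_0=t_{-1}=0$, $t_k=(T_k+T_{k+1})/2$ for $0\le k<d$, and $t_d=2T_d$. We claim that at time $t_k$ the vector $\xi$ is bounded, every $\pi_j$ is $O(\eps^c)$, and $\xi_j=O(\eps^c)$ for $j\le\min(k+1,d)$. This holds for $k=-1$. Assume it at $t_{k-1}$, and work on $[t_{k-1},t_k]$ for as long as $\|\xi\|\le\|\xi(t_{k-1})\|+1$. On this interval $w_i=O(\eps^c)$ for $i>k$, and $w_i=1-O(\eps^c)$ for $i<k$.

Consider first $\xi_{\le k}=(\xi_1,\dots,\xi_k)$, for $k\ge1$. By \eqref{eq:xi},
\[
\dot\xi_{\le k}=J(w_k)\,\xi_{\le k}+O(\eps^c+\|\xi_{\le k}\|^2),
\]
where $J(w)$ is the linear part with $(w_1,\dots,w_d)=(1,\dots,1,w,0,\dots,0)$. It is affine in $w$.

Both $J(1)$ and $J(0)$ generate bounded semigroups. Under $J(1)$,
\[
\tfrac12\tfrac d{dt}\|\xi_{\le k}\|^2=-\sum_{i,j\le k}\lambda_jm_{ij}^2\le0 .
\]
Under $J(0)$, the same computation bounds $\xi_{\le k-1}$. Moreover $\dot\xi_k$ equals $K_{k,k-1}\xi_k$ plus a forcing of size $O(\|\xi_{\le k-1}\|)$. This forcing lies along $q_1,\dots,q_{k-1}$, where $K_{k,k-1}$ is negative definite, so $\xi_k$ is bounded too.

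Since $\int|w_k-\mathbf 1_{t>T_k}|\,dt\le C$, Gronwall's inequality on each side of $T_k$ shows that the forward propagator of $J(w_k(t))$ is bounded. Duhamel's formula gives $\sup\|\xi_{\le k}\|\le CL(\eps^c+\sup\|\xi_{\le k}\|^2)$ on every initial subinterval. By continuity, $\xi_{\le k}=O(\eps^c)$ after decreasing $c$.

For $j>k$, \eqref{eq:xi} now reads $\dot\xi_j=K_{j,k}\xi_j+O(\eps^c)$. So $\|\xi_j\|$ grows by at most $CL\eps^c$, and the assumed bound on $\xi$ persists up to $t_k$. The operator $K_{j,k}$ does not move $\pi_j$, which therefore changes by at most $CL\eps^c$. If $k<d$, all components of $\xi_{k+1}$ other than $\pi_{k+1}$ contract at a fixed exponential rate on $[T_k,t_k]$, an interval of length at least $cL$. Hence $\xi_{k+1}(t_k)=O(\eps^c)$ for a smaller $c$, and the induction is complete.

\emph{Step 3: the limit.} At time $t_d$, both $BU$ and $A^TU$ equal $Q+O(\eps^c)$, so $E=O(\eps^c)$. By Lemma \ref{lem:PL}, the flow moves only $O(\eps^c)$ further while $\sigma_d(B)\ge\frac12$. This condition therefore persists, the flow interpolates, and $B^{(\infty)}U=Q+O(\eps^c)$. At the limit, $AB=I$ gives $(B^TB)^2=I+B^T\Delta B$, so
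\[
U^T(B^TB)^2U=I+\eps^2\Gamma+O(\eps^{2+c}).
\]
Taking the positive square root, with $c\le2$, proves the expansion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
The matrices $P_\pm=(\tilde B\pm\tilde A^T)U$ each have i.i.d.\ Gaussian entries, and $P_+=QR$ almost surely has rank $d$. We can write $P_-=\rho P_++P'$, where $\rho=(\beta-\alpha)/(\beta+\alpha)$ and $P'$ is independent of $P_+$, with i.i.d.\ centered Gaussian entries of variance $v=4\alpha\beta/(\alpha+\beta)$.

Since $\tilde B\tilde B^T-\tilde A^T\tilde A=\frac12(P_+P_-^T+P_-P_+^T)$, we have $\Gamma_{ii}=\rho\|r_i\|^2+\ip{r_i}{p_i'}$, where $r_i$ and $p_i'$ are the $i$th rows of $R$ and $Q^TP'$. Given $P_+$, these are independent Gaussians with means $\rho\|r_i\|^2$ and variances $v\|r_i\|^2$.

By the Bartlett decomposition \cite{Muirhead}, the entries of $R$ are independent, with $R_{ii}^2\sim(\alpha+\beta)\chi^2_{h-i+1}$ and $R_{ij}\sim\mathcal N(0,\alpha+\beta)$ for $j>i$. So the $\|r_i\|^2$ are independent, with laws $(\alpha+\beta)\chi^2_m$ for $m=h+d+1-2i$.

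Finally, take independent $b\sim\mathcal N(0,\beta I_m)$ and $a\sim\mathcal N(0,\alpha I_m)$. Conditioning on $b+a$ in the same way shows that $\ip{b+a}{b-a}=\|b\|^2-\|a\|^2$ has the law of $\Gamma_{ii}$.
\end{proof}

\end{document}
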